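# The Storage Cost of Finite Termination for Normal Samplers and Linear Solvers, with Exact Products and Repeated Eigenvalues

Claude

*Autonomous unpublished manuscript*

## Abstract

When an $n\times n$ positive definite matrix $A$ has $m$ distinct eigenvalues, Krylov methods solve $Ax=b$, or draw from $N(0,A^{-1})$, using $O(m)$ products with $A$ and a few vectors of real numbers. Rounding can destroy this finite termination. One may hope that some other algorithm retains it with a few vectors of ordinary precision.

This report shows that in general none does, even if every product is exact and only the number of stored bits is limited. Let $m$ be large, let $\kappa$ exceed a fixed power of $m$, and let $m\le T\le m^2$. Take $m$ eigenvalues spread roughly geometrically over $[1/\kappa,1]$, each with multiplicity $n/m\ge 32T$. If a randomized algorithm with $T$ products and $S$ bits of storage samples or solves to accuracy $1/2$ for all matrices with this spectrum, then $TS\ge 10^{-5}nm^2\log_2\kappa$.

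The bound is attained up to a constant at $T=m$, provided $\log n=O(m\log\kappa)$. Finite termination on these spectra therefore costs order $m$ vectors of $\log\kappa$-bit numbers. When the eigenvalues are known, $O(\log m)$ vectors of $O(\log n\kappa)$-bit numbers suffice if $m^{O(\log m)}$ products are allowed. Matrices with simple eigenvalues are not covered.

# Chapter 1. Introduction

The conjugate gradient (CG) algorithm of Hestenes and Stiefel (1952) has two attractions for large problems. It keeps only a few vectors, and in exact arithmetic it stops after at most as many steps as the matrix has distinct eigenvalues. Fox (2008) built a conjugate direction sampler for normal distributions with similar storage and with termination in $n$ steps. He found that it breaks down under rounding and when eigenvalues are repeated, and he anticipated modifications that would remain efficient at any problem size.

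In exact arithmetic, repeated eigenvalues help a sampler just as they help a solver. If a polynomial $p$ interpolates $\lambda^{-1/2}$ at the $m$ distinct eigenvalues and $\gamma\sim N(0,I)$, then $p(A)\gamma\sim N(0,A^{-1})$. This takes $m-1$ products (see Chow and Saad, 2014, for Krylov samplers of this kind). The question here is whether any algorithm can do as well when its few vectors hold a limited number of bits.

Much is known about particular algorithms. Paige (1980) linked loss of orthogonality in the Lanczos process to the convergence of approximate eigenvectors. Greenbaum (1989) bounded the error of finite precision CG using polynomials that are small on intervals around the eigenvalues. Musco et al. (2018) showed that such polynomials can require very high degree, and noted that this is not itself a lower bound for algorithms. Amsel et al. (2026, Problem 2.17) ask how many bits CG needs in order to finish in $n$ steps.

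Woodworth and Srebro (2019) asked how storage affects the number of gradients needed by arbitrary optimization algorithms. Tradeoffs were proved by Marsden et al. (2022), Blanchard et al. (2023), Chen and Peng (2023) and Menart et al. (2026), for convex functions that are not quadratic. Sharan et al. (2019) and Dagan et al. (2019) treat linear problems whose equations arrive in a stream, so that the algorithm cannot choose its queries. The lower bounds on products of Chewi et al. (2024), Dereziński et al. (2026) and Zhou and Suzuki (2026) do not depend on storage. To my knowledge, the result below is the first tradeoff between storage and exact, freely chosen products for a single quadratic problem.

The proof has two parts. First, any algorithm that succeeds quickly, whatever its storage, must multiply vectors whose span contains extremely accurate eigenvectors. Second, an algorithm with little storage has too few possible spans for any of them to be that accurate.

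## 1.1 Sampling and solving with limited storage

**Definition 1.1.1** A *method with $T$ products and $S$ bits of storage* has a seed and a state. The seed is random, independent of $A$, of unlimited size, and always readable. The state lies in $\{0,1\}^S$ and has a fixed initial value. At step $t=1,\dots,T$ the method

- computes $x_t\in\mathbb R^n$ from $t$, the seed and the state;
- receives $Ax_t$ exactly;
- computes a new state from $t$, the seed, the old state and $Ax_t$.

Its output is a function of the seed and of all the products received. All these maps are arbitrary measurable functions.

**Remark 1.1.1** This is the model of Marsden et al. (2022), applied to the gradient of a quadratic form, except that forming the output is not charged for storage. Any preconditioner chosen independently of $A$, such as Fox's random bidiagonal matrix, can be held in the seed at no cost.

Throughout the report the eigenvalues satisfy

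$$m\ge m_0,\qquad \kappa\ge m^{C},\qquad \kappa^{-1}\le\lambda_1<\dots<\lambda_m\le 1,\qquad \lambda_{i+1}\ge\kappa^{1/(2m)}\lambda_i. \tag{1.1}$$

Here $m_0$ and $C$ are absolute constants, large enough for the finitely many numerical inequalities used below. A geometric progression from $1/\kappa$ to $1$ is an example. Let $\mathcal A$ be the set of symmetric matrices of order $n=mN$ in which each $\lambda_i$ has multiplicity $N$. Methods may know the $\lambda_i$. Write $\|x\|_A^2=x^{\mathrm T}Ax$.

**Theorem 1.1.1** Assume (1.1), $m\le T\le m^2$ and $N\ge 32T$. Suppose that a method with $T$ products and $S$ bits of storage does one of the following.

(a) For every $A\in\mathcal A$, its output is within total variation distance $1/2$ of $N(0,A^{-1})$.

(b) For some fixed $b\ne0$ and every $A\in\mathcal A$, its output $x$ satisfies $\|x-A^{-1}b\|_A\le\frac12\|A^{-1}b\|_A$ with probability at least $1/2$.

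Then
$$TS\ \ge\ 10^{-5}\,n\,m^2\log_2\kappa .$$

**Theorem 1.1.2** Assume (1.1), let $0<\varepsilon<1$, and put $\ell=\log_2(n\kappa/\varepsilon)$. On $\mathcal A$, sampling to total variation $\varepsilon$ and solving to relative $A$-norm error $\varepsilon$ are both possible with

(a) $m-1$ products and $O(n(m\log\kappa+\ell))$ bits of storage, or

(b) $m^{O(\log m)}$ products and $O(n\ell\log m)$ bits of storage.

In both cases the output depends only on the seed and the final state.

To read these results, take $\kappa=m^C$ and count $n\log_2\kappa$ bits as one vector.

- Fix an integer $K\ge1$ and take $N=32Km$. Finishing within $Km$ products requires $\Omega(m)$ vectors, and $O(m)$ vectors suffice. This is $\Theta(n^{3/2}\log n)$ bits.
- Take $N=32m^2$. Then $O(n^{1/3})$ products suffice with ample storage, but a method holding a bounded number of vectors needs $\Omega(n^{2/3})$ products.

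In both examples the condition number is polynomial in $n$.

# Chapter 2. What a Successful Method Must Compute

Storage is unlimited in this chapter, and the seed is fixed. We assume $1\le T\le m^2$ and $N\ge32\max(T,m)$. Let $A=U\Lambda U^{\mathrm T}$, where $\Lambda\in\mathcal A$ is diagonal and $U$ is uniformly distributed on the orthogonal group. Call the output $x_{T+1}$, and put

$$V=\operatorname{span}\{x_1,\dots,x_T\},\qquad L=\ln\kappa,\qquad h=L/(2m).$$

Let $P_i$ be the orthogonal projection onto the eigenspace of $\lambda_i$. By (1.1),

$$\ln(\lambda_{i+1}/\lambda_i)\ge h,\qquad \lambda_{i+1}-\lambda_i\ge h/\kappa\ge\kappa^{-2}. \tag{2.1}$$

## 2.1 Random eigenspaces (and polynomials)

The first lemma is a form of the reduction of adaptive algorithms to Krylov methods due to Chewi et al. (2024). Randomly rotated matrices with repeated eigenvalues are also the hard instances of Dereziński et al. (2026). We give a proof because the precise form of (2.2) matters later.

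**Lemma 2.1.1** There is a random matrix $G=[g_1,\dots,g_{T+1}]$ such that $U^{\mathrm T}G$ has independent standard normal entries and, almost surely,

$$x_t\in\operatorname{span}\{g_1,\dots,g_t,\ Ax_1,\dots,Ax_{t-1}\},\qquad t=1,\dots,T+1. \tag{2.2}$$

*Proof.* Put $K_0=\{0\}$ and $K_t=\operatorname{span}\{g_s,Ax_s:s\le t\}$. We reveal $U$ gradually. Before step $t$, the map $U^{\mathrm T}$ is known on $K_{t-1}$, and it is conditionally uniform among orthogonal maps with that restriction.

At this point $x_t$ is known. Choose a unit vector $u_t\perp K_{t-1}$ with $x_t\in K_{t-1}+\operatorname{span}\{u_t\}$. Let $g_t$ be a fresh standard normal vector in $K_{t-1}$ plus $\chi_tu_t$, where $\chi_t$ is a fresh chi variable with $n-\dim K_{t-1}$ degrees of freedom. Since $\chi_t>0$, (2.2) holds.

Reveal $U^{\mathrm T}u_t$. It is uniform on the unit sphere of $(U^{\mathrm T}K_{t-1})^\perp$. Hence $U^{\mathrm T}g_t$ is standard normal and independent of the past.

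The vector $y=\Lambda U^{\mathrm T}x_t$ is now known. If $t\le T$, reveal $Uy=Ax_t$. Each revelation conditions a uniform orthogonal map, or its inverse, on its value at a known vector. So the description of $U^{\mathrm T}$ persists with $K_t$ in place of $K_{t-1}$. ∎

**Corollary 2.1.1** With probability at least $1-2me^{-m}$,

$$\tfrac12\sqrt N\,\|c\|\le\|P_iGc\|\le\tfrac32\sqrt N\,\|c\|\qquad\text{for all } i \text{ and all } c\in\mathbb R^{T+1}. \tag{2.3}$$

*Proof.* The singular values of an $N\times k$ standard normal matrix lie within $\sqrt k+s$ of $\sqrt N$, except with probability at most $2e^{-s^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Apply this to the $m$ row blocks of $U^{\mathrm T}G$, with $k=T+1\le N/16$ and $s=\sqrt N/4$. ∎

We assume (2.3) until Section 2.5. Since it holds for every $c$, it does not matter that the coefficients chosen by the method depend on $G$.

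**Definition 2.1.1** For a polynomial $w(z)=\sum_jc_jz^j$ with coefficients in $\mathbb R^{T+1}$, put $\Phi(w)=\sum_jA^jGc_j$. Write each $x_t$ as a linear combination of the form (2.2). Define the polynomial $\xi_t$ by replacing $g_s$ in that combination with the $s$th coordinate vector, and $Ax_s$ with $z\xi_s$. Set

$$\mathcal V=\operatorname{span}\{\xi_1,\dots,\xi_T\},\qquad \mathcal K=\mathbb R^{T+1}+z\mathcal V .$$

**Remark 2.1.1** We have $\Phi(\xi_t)=x_t$, so $\Phi(\mathcal V)=V$. The space $\mathcal K$ contains $\mathcal V$ and $\xi_{T+1}$, and its elements have degree at most $T$. Since $P_i\Phi(w)=P_iGw(\lambda_i)$,

$$\tfrac12\sqrt N\,\|w(\lambda_i)\|\le\|P_i\Phi(w)\|\le\tfrac32\sqrt N\,\|w(\lambda_i)\|. \tag{2.4}$$

Once $T\ge m$, the degree alone says nothing about the values at $m$ points. We need to control these polynomials near the eigenvalues as well.

## 2.2 A volume and approximate eigenvectors

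**Definition 2.2.1** Let $Q=\sum_{i\le m/2}P_i$. For a subspace with basis matrix $Y$, its *volume* is

$$\delta(\operatorname{span}Y)=\frac{\det(Y^{\mathrm T}QY)}{\det(Y^{\mathrm T}Y)},$$

with $\delta(\{0\})=1$.

**Remark 2.2.1** If $V'\subset V$ then $\delta(V)\le\delta(V')$. To see this, extend an orthonormal basis of $V'$ to one of $V$, and use Fischer's determinant inequality together with $0\preceq Q\preceq I$.

Suppose $\delta(V)>0$ and $i>m/2$. Then $V$ contains no eigenvector for $\lambda_i$, so the singular values $\sigma_{i,1},\sigma_{i,2},\dots$ of $(A-\lambda_iI)|_V$ are positive. Define

$$B_i=\sum_{s:\ \sigma_{i,s}\le\kappa^{-4}}\ln\frac1{\kappa^3\sigma_{i,s}}\ \ge 0 .$$

This measures the total accuracy of the approximate eigenvectors for $\lambda_i$ that lie in $V$.

**Lemma 2.2.1** If $\delta(V)>0$ then $\sum_{i>m/2}B_i\le\frac12\ln(1/\delta(V))$.

*Proof.* Let the columns of $Y$ be the unit right singular vectors belonging to all $\sigma_{i,s}\le\kappa^{-4}$ with $i>m/2$. There are at most $m^3$ of them. By (2.1), the column $y$ belonging to $\sigma_{i,s}$ satisfies

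$$\|Qy\|\le\|(I-P_i)y\|\le\kappa^2\sigma_{i,s}\le\kappa^{-2}.$$

Columns with the same $i$ are orthogonal. Columns with different $i$ have inner product at most $2\kappa^{-2}$ in modulus. Thus $Y^{\mathrm T}Y\succeq\frac12I$. Remark 2.2.1 and Hadamard's inequality give

$$\delta(V)\le\prod 2(\kappa^2\sigma_{i,s})^2\le\prod(\kappa^3\sigma_{i,s})^2,$$

with products over the columns of $Y$. ∎

## 2.3 Divided differences

For real $\lambda$ write $(\Delta_\lambda w)(z)=(w(z)-w(\lambda))/(z-\lambda)$.

**Lemma 2.3.1** $\Delta_\lambda\mathcal K\subset\mathcal V$.

*Proof.* The operator $\Delta_\lambda$ annihilates constants, and $\Delta_\lambda(z\xi_t)=\xi_t+\lambda\Delta_\lambda\xi_t$. Each $\xi_t$ is a combination of constants and of $z\xi_s$ with $s<t$. Induction on $t$ gives $\Delta_\lambda(z\xi_t)\in\mathcal V$ for $t\le T$. ∎

Thus the divided differences of anything the method can form lie in the span of the vectors it has multiplied. The next lemma uses this to show that rapid growth near $\lambda_i$ requires accurate eigenvectors in $V$.

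**Lemma 2.3.2** Suppose $\delta(V)>0$ and $i>m/2$. For $w\in\mathcal K$ and complex $\zeta$ with $|\zeta-\lambda_i|\le\kappa^{-5}$,

$$\sqrt N\,\|w(\zeta)\|\le4e^{B_i}\|\Phi(w)\| .$$

*Proof.* Write $\Delta=\Delta_{\lambda_i}$, and let $Hw$ be the constant polynomial $w(\lambda_i)$. Then

$$(A-\lambda_iI)\Phi(\Delta w)=\Phi(w-Hw),\qquad \Phi(\Delta w)\in V. \tag{2.5}$$

If $\Phi(w)=0$, then $w(\lambda_i)=0$ by (2.4), and so $\Phi(\Delta w)=0$ by (2.5). Induction on the degree gives $w=0$. Hence $\|\Phi(\cdot)\|$ is a Euclidean norm on $\mathcal K$. We use this norm, and its Hermitian extension to complex scalars.

By (2.3) and (2.4),
$$\|\Phi(Hw)\|\le\tfrac32\sqrt{mN}\,\|w(\lambda_i)\|\le3\sqrt m\,\|\Phi(w)\| .$$
So $\|I-H\|\le4\sqrt m$. By (2.5), $\Delta$ is $I-H$ followed by the inverse of $(A-\lambda_iI)|_V$ on its range. Its rank is therefore at most $\dim V$, and its ordered singular values are bounded by the correspondingly ordered numbers $4\sqrt m/\sigma_{i,s}$.

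Put $M=I-(\zeta-\lambda_i)\Delta$. Since $\Delta$ lowers degree, it is nilpotent, and $\det M=1$. We now use the classical determinant bound for a resolvent: $\|M^{-1}\|$ equals the product of all singular values of $M$ except the smallest. Therefore

$$\|M^{-1}\|\le\prod_s\Big(1+\frac{4\sqrt m\,\kappa^{-5}}{\sigma_{i,s}}\Big).$$

A factor with $\sigma_{i,s}\le\kappa^{-4}$ is at most $1/(\kappa^3\sigma_{i,s})$. The other factors have product at most $\exp(4\sqrt m\,T/\kappa)\le2$. Thus $\|M^{-1}\|\le2e^{B_i}$.

Finally, Taylor's formula gives
$$w(\zeta)=\sum_{j\ge0}(\zeta-\lambda_i)^j(\Delta^jw)(\lambda_i)=(M^{-1}w)(\lambda_i),$$
and the result follows from (2.4). ∎

## 2.4 An interpolation inequality

Put $i_0=\lceil m/8\rceil$. The next lemma bounds a polynomial at the bottom of the spectrum by its values higher up. It is related to the degree bound of Musco et al. (2018), but the polynomial is allowed to be exponentially large near the eigenvalues.

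**Lemma 2.4.1** Let $\mathcal I$ be a set of at least $m/4$ indices, all greater than $m/2$. Let $w$ be a vector-valued polynomial of degree at most $m^2$, with $\|w(\zeta)\|\le R$ whenever $|\zeta-\lambda_i|\le\kappa^{-5}$ and $i\in\mathcal I$. Then for $0\le z\le\lambda_{i_0}/2$,

$$\|w(z)\|\le300\sum_{i\ge i_0}\|w(\lambda_i)\|+m\kappa^{-m/200}R .$$

*Proof.* We use Hermite interpolation at selected eigenvalues, called nodes. In the choice of nodes and the product estimates, distance means distance between logarithms.

*Choice of nodes.* Let $a\ge0$ be the least integer such that $J=2^a$ satisfies $Jh\ge1$. Put $q=\lfloor2\log_2m\rfloor+1$ and $W=\lfloor m/(8q)\rfloor$. If $a>0$ then $J<4m/L$. So (1.1) gives

$$22aJ\le m/20,\qquad Wh\ge21,\qquad J\le W,\qquad W^2\ge80m. \tag{2.6}$$

The nodes form blocks $j=0,\dots,a+q$, in increasing order.

- For $j<a$, block $j$ has the $2^j$ indices $i_0+22jJ+sJ/2^j$, where $0\le s<2^j$.
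- Block $a$ has $\lfloor m/8\rfloor$ consecutive indices starting at $i_0+22aJ$. These are all at most $m/3$.
- To form blocks $a+1,\dots,a+q$, list $\mathcal I$ in increasing order, and alternately take $W$ indices and skip $W$ indices.

Put $\eta_j=2^{-\min(j,a)}$, and give each node in block $j$ the multiplicity $k_j=2^j\eta_j$. The nodes in blocks $j\le a$ are then simple. Nodes within block $j$ are at distance at least $\eta_j$ from each other. Consecutive blocks are at distance at least $21$. Block $a$ is at distance at least $L/12$ from all later blocks, and those later blocks are at distance at least $Wh$ from each other.

Write $k(\nu)$ for the multiplicity of the node $\nu$, and define

$$\omega(z)=\prod_\nu(1-z/\nu)^{k(\nu)},\qquad \Pi(\mu)=\prod_{\nu\ne\mu}|1-\mu/\nu|^{k(\nu)} .$$

Since $m^2<2^q\le2m^2$, we have $m^2<\deg\omega\le2m^3$.

*Product estimates.* Let $\mu$ be a node in block $j$. A node at distance $d$ has $|1-\mu/\nu|\ge1-e^{-d}$. The contribution of block $j$ to $\ln\Pi(\mu)$ is therefore at least

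$$2k_j\sum_{s\ge1}\ln(1-e^{-s\eta_j})\ge\frac{2k_j}{\eta_j}\int_0^\infty\ln(1-e^{-y})\,dy=-\frac{\pi^2}{3}2^j .$$

A block $l>j$ contributes at least

$$-2k_l\sum_{s\ge0}e^{-21(l-j)-s\eta_l}\ge-4\cdot2^le^{-21(l-j)} .$$

Blocks $l\ge j$ thus contribute at least $-5\cdot2^j$ in total.

A node in an earlier block, at distance $d\ge21$, contributes at least $d-1>0$ per unit of multiplicity. For $1\le j\le a$, block $j-1$ alone contributes at least $10\cdot2^j$. Hence

$$\ln\Pi(\mu)\ge-5\qquad(j\le a). \tag{2.7}$$

For $j>a$ we claim that

$$\ln\Pi(\mu)\ge mL/200+5k_jL. \tag{2.8}$$

Block $a$ contributes at least $\lfloor m/8\rfloor(L/12-1)\ge mL/100$. For $j=a+1$ this suffices, because $k_j=2$ and $5\cdot2^j=10J\le10m$. For $j>a+1$, block $j-1$ contributes in addition at least $\frac12k_jW(Wh-1)$. By (2.6),

$$\tfrac14W(Wh-1)\ge5J,\qquad \tfrac14W(Wh-1)\ge\frac{W^2L}{16m}\ge5L .$$

So this additional contribution is at least $5k_jJ+5k_jL=5\cdot2^j+5k_jL$, which proves (2.8).

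*Residues.* Since $\deg w<\deg\omega$, the residue theorem gives

$$w(z)=\omega(z)\sum_\mu\operatorname*{Res}_{\zeta=\mu}\frac{w(\zeta)}{(z-\zeta)\,\omega(\zeta)} .$$

For the given $z$ we have $|\omega(z)|\le1$ and $|z-\mu|\ge\mu/2$. By (2.7), the residue at a simple node has norm

$$\frac{\mu\,\|w(\mu)\|}{|z-\mu|\,\Pi(\mu)}\le2e^5\|w(\mu)\|\le300\|w(\mu)\| .$$

At a multiple node, integrate over the circle $|\zeta-\mu|=\kappa^{-5}$. On it $|z-\zeta|\ge2\kappa^{-5}$. By (2.1) and (2.8),

$$|\omega(\zeta)|\ge\kappa^{-5k(\mu)}\,\Pi(\mu)\,(1-\kappa^{-3})^{2m^3}\ge\tfrac12\kappa^{m/200}.$$

This residue has norm at most $\kappa^{-m/200}R$. There are at most $m$ nodes, and the lemma follows. ∎

## 2.5 Low vectors and small volumes

**Definition 2.5.1** A vector $x$ is *low* if $x^{\mathrm T}Ax<\kappa^{1/20}\lambda_1\,x^{\mathrm T}x$.

**Proposition 2.5.1** The probability that the output is low and $\delta(V)\ge\kappa^{-m^2/800}$ is at most $2me^{-m}$.

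*Proof.* Assume (2.3) and $\delta(V)\ge\kappa^{-m^2/800}$. By Corollary 2.1.1, it suffices to show that $x=x_{T+1}$ is not low.

Lemma 2.2.1 gives $\sum_{i>m/2}B_i\le m^2L/1600$. So at least $m/4$ indices $i>m/2$ have $B_i\le mL/400$. Take these as $\mathcal I$. By Lemma 2.3.2, the polynomial $w=\xi_{T+1}$ satisfies the hypothesis of Lemma 2.4.1 with $R=4\kappa^{m/400}\|x\|/\sqrt N$.

Write $x=x^-+x^+$, where $x^-$ is the component on eigenvalues at most $\lambda_{i_0}/2$. For each such eigenvalue $\lambda_l$, Lemma 2.4.1 and (2.4) give

$$\|P_lx\|\le900\sqrt m\,\|x^+\|+6m\kappa^{-m/400}\|x\| .$$

Hence $\|x^-\|\le900m\|x^+\|+\frac12\|x\|$, and so $\|x\|\le1802m\|x^+\|$. By (1.1), $\lambda_{i_0}\ge\kappa^{1/17}\lambda_1$. Therefore

$$x^{\mathrm T}Ax\ge\frac{\lambda_{i_0}}2\|x^+\|^2\ge\frac{\kappa^{1/17}\lambda_1}{2(1802m)^2}\|x\|^2\ge\kappa^{1/20}\lambda_1\|x\|^2 .$$
∎

**Remark 2.5.1** If $T<\lfloor m/8\rfloor$, the simple nodes alone suffice in Lemma 2.4.1, and the term containing $R$ disappears. The output is then low with probability at most $2me^{-m}$, whatever the volume. So order $m$ products are needed to find a low vector even with unlimited storage.

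# Chapter 3. Counting Bits

The matrix $A$ and the assumptions on $T$ and $N$ remain as in Chapter 2.

## 3.1 The volume of a fixed subspace

**Lemma 3.1.1** If $V_0$ is a fixed subspace of dimension $k\le T$, then

$$\Pr\big(\delta(V_0)<\kappa^{-m^2/800}\big)\le\kappa^{-nm^2/25600}.$$

*Proof.* The projection $Q$ is uniformly distributed with rank $\rho=N\lfloor m/2\rfloor\ge n/3$. So $\delta(V_0)$ has the law of $\det(Z_1^{\mathrm T}Z_1)/\det(Z^{\mathrm T}Z)$, where $Z$ is an $n\times k$ standard normal matrix and $Z_1$ consists of its first $\rho$ rows. This is Wilks' statistic. It is distributed as a product of independent beta variables $X_s$, $s=1,\dots,k$, with parameters $\alpha=(\rho-s+1)/2$ and $\alpha'=(n-\rho)/2$ (Anderson, 2003, Section 8.4).

Here $\alpha\ge n/8$ and $\alpha+\alpha'\le n/2$. For $x>0$ and $y\ge1$ we have $x^y\le\Gamma(x+y)/\Gamma(x)\le(x+y)^y$. Taking $y=n/16$ gives

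$$\mathrm E\,X_s^{-y}=\frac{\Gamma(\alpha-y)\,\Gamma(\alpha+\alpha')}{\Gamma(\alpha)\,\Gamma(\alpha+\alpha'-y)}\le\Big(\frac{\alpha+\alpha'}{\alpha-y}\Big)^y\le8^y .$$

By Markov's inequality the probability is at most $(8^k\kappa^{-m^2/800})^{n/16}$. Since $8^k\le\kappa^{m^2/1600}$, the result follows. ∎

## 3.2 Methods with few possible queries

**Proposition 3.2.1** Suppose that, for each value of the seed, the sequence $(x_1,\dots,x_T)$ takes at most $2^B$ values as $A$ ranges over $\mathcal A$. If $B\le10^{-5}nm^2\log_2\kappa$, then the output is low with probability at most $3me^{-m}$.

*Proof.* Fix the seed. The span $V$ belongs to a list of at most $2^B$ subspaces that does not depend on $A$. By Lemma 3.1.1, the probability that any of them has volume below $\kappa^{-m^2/800}$ is at most $2^B\kappa^{-nm^2/25600}\le e^{-m}$. Add the bound in Proposition 2.5.1, and average over the seed. ∎

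## 3.3 Samples and solutions are low

*Proof of Theorem 1.1.1.* For a fixed seed, each $x_t$ is determined by one of $2^S$ states. So there are at most $2^{TS}$ sequences $(x_1,\dots,x_T)$. By Proposition 3.2.1, it is enough to show that the output is low with probability at least $0.4$.

For $\gamma\sim N(0,I)$, Chebyshev's inequality gives $\|\gamma\|^2\le2n$ and $\|P_1\gamma\|^2\ge N/2$ with probability at least $0.9$. In that case

$$\|\gamma\|^2\le4m\|P_1\gamma\|^2. \tag{3.1}$$

(a) An exact sample is $x=A^{-1/2}\gamma$. Under (3.1),
$$x^{\mathrm T}Ax=\|\gamma\|^2\le4m\lambda_1\|x\|^2,$$
so $x$ is low. An output within total variation $1/2$ is therefore low with probability at least $0.4$.

(b) Since $U$ is uniform, (3.1) holds with $b$ in place of $\gamma$ with probability at least $0.9$. The solution $x_*=A^{-1}b$ then has $\|x_*\|_A^2\ge\|b\|^2/(4m\lambda_1)$. If also $\|x-x_*\|_A\le\frac12\|x_*\|_A$, then

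$$\|x\|_A\le\tfrac32\|x_*\|_A,\qquad \|b\|\,\|x\|\ge x_*^{\mathrm T}Ax\ge\tfrac12\|x_*\|_A^2 .$$

Hence $x^{\mathrm T}Ax/x^{\mathrm T}x\le9\|b\|^2/\|x_*\|_A^2\le36m\lambda_1$, and $x$ is low. The two events hold together with probability at least $0.4$. ∎

# Chapter 4. Two Algorithms

We now prove Theorem 1.1.2. Both tasks reduce to evaluating $p(A)u$ with Euclidean error at most $\theta=\varepsilon^2/(4n)$. Here $u$ is a known unit vector and $p$ is an interpolating polynomial of degree less than $m$.

For solving, take $p(\lambda_i)=1/\lambda_i$ and $u=b/\|b\|$. Since $\|A\|\le1$, the relative $A$-norm error is at most $\theta$.

For sampling, take independent $\gamma,\gamma'\sim N(0,I)$ from the seed. Put $p(\lambda_i)=(1/\lambda_i-1/2)^{1/2}$ and $u=\gamma/\|\gamma\|$. Then

$$\|\gamma\|\,p(A)u+\gamma'/\sqrt2\ \sim\ N(0,A^{-1}).$$

Given $\gamma$, an error $\theta$ in $p(A)u$ changes the conditional law by at most $\theta\|\gamma\|$ in total variation. The overall distance is at most $\theta\sqrt n\le\varepsilon$.

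Write $p(z)=\sum_{j<m}c_jz^j$. In both cases $\|p(A)\|\le\kappa$. Lagrange's formula and (2.1) give

$$\sum_j|c_j|\le m\kappa(2\kappa^2)^{m-1}\le\kappa^{3m}. \tag{4.1}$$

## 4.1 One vector of long numbers

*Proof of Theorem 1.1.2(a).* Use Horner's rule, rounding entries to multiples of $\theta/(m\sqrt n)$:

> $y\leftarrow\operatorname{round}(c_{m-1}u)$
>
> for $j=m-2$ down to $0$ do $\ y\leftarrow\operatorname{round}(Ay+c_ju)$

Since $\|A\|\le1$, the rounding errors sum to at most $\theta$. By (4.1), $\|y\|\le\kappa^{3m}+1$ throughout. Each entry of $y$ therefore needs $O(m\log\kappa+\ell)$ bits. ∎

**Remark 4.1.1** Proposition 3.2.1 also applies when storage is unlimited but the vectors multiplied must have $s$-bit entries in a fixed format. Under the other hypotheses of Theorem 1.1.1, it gives $Ts\ge10^{-5}m^2\log_2\kappa$. Conversely, if $\ell=O(m\log\kappa)$, cutting each $y$ above into $s$-bit integer vectors uses $O(m+m^2\log\kappa/s)$ products. For this kind of restriction the tradeoff is thus sharp, up to a constant, throughout $m\le T\le m^2$.

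## 4.2 A few vectors of short numbers

The second algorithm recomputes the digits of a long vector whenever they are needed. Its halving recursion is borrowed from Savitch (1970).

*Proof of Theorem 1.1.2(b).* Let $\beta$ be the least power of two with $\beta\ge(n\kappa/\varepsilon)^3$, and put $D=10m$. A *digit vector* has integer entries in $[-\beta/2,\beta/2)$. Every vector with entries in $\mathbb Z[1/\beta]$ has a unique finite expansion $\sum_t\beta^{-t}d_t$ in digit vectors.

Consider a sum of at most $\beta$ terms $\beta^{-t}v$, where each $v$ is an integer vector with entries at most $\beta^2$ in modulus and can be generated on demand. Any one digit of the sum can be found by adding the terms in order of increasing significance, carrying as usual, and discarding the other finished digits. This needs $O(n\log\beta)$ bits.

For a digit vector $v$ and $1\le j<m$, we define an approximation $F_j(v)$ to $A^jv$ with digits in positions $-1\le t\le D$. Let $F_1(v)$ be $Av$ rounded to multiples of $\beta^{-D}$. For $j>1$, put $j_1=\lfloor j/2\rfloor$ and $j_2=\lceil j/2\rceil$. If $F_{j_1}(v)=\sum_t\beta^{-t}d_t$, let $F_j(v)$ be

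$$\sum_{t=-1}^D\beta^{-t}F_{j_2}(d_t)$$

with the digits beyond position $D$ removed.

Let $e_j$ be the supremum of $\|F_j(v)-A^jv\|$ over digit vectors $v$. Then $e_1\le\sqrt n\beta^{-D}$ and $e_j\le e_{j_1}+2\beta e_{j_2}+\sqrt n\beta^{-D}$. By induction,

$$e_j\le\sqrt n\,(4\beta)^{\lceil\log_2j\rceil}\beta^{-D}\le\beta^{-9m}.$$

At each stage of this induction the entries of $F_j(v)$ are below $\beta^2/4$ in modulus, so no digit before position $-1$ occurs.

One digit of $F_1(v)$ costs one product. One digit of $F_j(v)$ costs $O(D^2)$ requests for digits of $F_{j_1}$ and $F_{j_2}$. The recursion has depth $O(\log m)$ and keeps $O(n\log\beta)$ bits at each level. So any digit is available with $m^{O(\log m)}$ products and $O(n\ell\log m)$ bits.

Now let $v$ be $\beta u/4$ rounded to integers, and put $F_0(v)=v$. Round each $c_j$ to a multiple $\hat c_j$ of $1/\beta$. By (4.1), $\hat c_j$ has $O(m)$ digits. Hence $\sum_j\hat c_jF_j(v)$ is a sum of $O(m^3)$ terms of the kind considered above. It lies within $m$ of $p(A)v$, so its entries are below $\beta^2/4$ in modulus.

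Compute and store its digits in positions $-1$ and $0$. The vector they represent, multiplied by $4/\beta$, differs from $p(A)u$ by at most $4(\kappa\sqrt n+m+\sqrt n)/\beta\le\theta$. ∎

## 4.3 A concluding note

For the spectra and multiplicities considered here, the small storage of finitely terminating methods comes from counting real numbers. When bits are counted, no change of recurrence, random preconditioner or encoding of the stored vectors gives termination in $O(m)$ products with a bounded number of vectors of ordinary precision.

The lower bound has three limitations. The constants are large, so the result is asymptotic. The condition $N\ge32T$ confines the storage bound to order $n^{3/2}\log\kappa$ bits, and excludes the $n$-step regime with simple eigenvalues in which Fox ran his sampler. Finally, with $O(\log m)$ short vectors and large multiplicities, the number of products needed is located only between $m^{2-o(1)}$ and $m^{O(\log m)}$.

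# References

Noah Amsel et al. Linear systems and eigenvalue problems: open questions from a Simons workshop. arXiv:2602.05394, 2026.

Theodore W. Anderson. *An Introduction to Multivariate Statistical Analysis*. Wiley, third edition, 2003.

Moïse Blanchard, Junhui Zhang, and Patrick Jaillet. Quadratic memory is necessary for optimal query complexity in convex optimization: center-of-mass is Pareto-optimal. In *Conference on Learning Theory*, 2023.

Xi Chen and Binghui Peng. Memory-query tradeoffs for randomized convex optimization. In *Foundations of Computer Science*, 2023.

Sinho Chewi, Jaume de Dios Pont, Jerry Li, Chen Lu, and Shyam Narayanan. Query lower bounds for log-concave sampling. *Journal of the ACM*, 71(4):29:1–29:42, 2024.

Edmond Chow and Yousef Saad. Preconditioned Krylov subspace methods for sampling multivariate Gaussian distributions. *SIAM Journal on Scientific Computing*, 36(2):A588–A608, 2014.

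Yuval Dagan, Gil Kur, and Ohad Shamir. Space lower bounds for linear prediction in the streaming model. In *Conference on Learning Theory*, 2019.

Kenneth R. Davidson and Stanisław J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, pages 317–366. Elsevier, 2001.

Michał Dereziński, Ethan N. Epperly, and Raphael A. Meyer. The matrix-vector complexity of $Ax=b$. In *Conference on Learning Theory*, 2026. arXiv:2602.04842.

Colin Fox. A conjugate direction sampler for normal distributions, with a few computed examples. Electronics Technical Report 2008-1, University of Otago, 2008.

Anne Greenbaum. Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences. *Linear Algebra and its Applications*, 113:7–63, 1989.

Magnus R. Hestenes and Eduard Stiefel. Methods of conjugate gradients for solving linear systems. *Journal of Research of the National Bureau of Standards*, 49:409–436, 1952.

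Annie Marsden, Vatsal Sharan, Aaron Sidford, and Gregory Valiant. Efficient convex optimization requires superlinear memory. In *Conference on Learning Theory*, 2022. arXiv:2203.15260.

Michael Menart, Aleksandar Nikolov, and Ohad Shamir. Stronger memory-query tradeoffs for convex optimization: the limitations of subquadratic memory. arXiv:2607.24827, 2026.

Cameron Musco, Christopher Musco, and Aaron Sidford. Stability of the Lanczos method for matrix function approximation. In *Symposium on Discrete Algorithms*, 2018. arXiv:1708.07788.

Christopher C. Paige. Accuracy and effectiveness of the Lanczos algorithm for the symmetric eigenproblem. *Linear Algebra and its Applications*, 34:235–258, 1980.

Walter J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences*, 4(2):177–192, 1970.

Vatsal Sharan, Aaron Sidford, and Gregory Valiant. Memory-sample tradeoffs for linear regression with small error. In *Symposium on Theory of Computing*, 2019.

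Blake Woodworth and Nathan Srebro. Open problem: the oracle complexity of convex optimization with limited memory. In *Conference on Learning Theory*, 2019.

Huanjian Zhou and Taiji Suzuki. On complexity of Gaussian sampling. arXiv:2610.20492, 2026.
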